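\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=2.9cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calT}{\mathcal T}

\begin{document}
\title{Randomized weakly admissible polynomial meshes\\
of nearly minimal size on uniformly non-flat sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Narayan showed that weakly admissible meshes (WAM's) for spaces of
dimension $N_n$ can be generated from about $N_n\log N_n$ independent,
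identically distributed points. We remove the logarithm for polynomials on every
uniformly non-flat compact set in $\R^d$ or $\C^d$. This class contains the
closures of bounded Lipschitz domains and the self-similar subsets of $\R^d$ that
lie in no hyperplane. On such a set, $(1+\epsilon)N_n$ independent points from a
suitable, non-explicit measure almost surely form an asymptotic WAM. If a
reference measure has polynomially growing Bernstein--Markov factors, then
$O_\epsilon(N_n)$ points from an explicit induced measure give comparability
constants $O(N_n^\epsilon)$. Within a family of Cantor sets, uniform
non-flatness is also necessary for linearly many independent points to suffice.
\end{abstract}

\noindent\textbf{Keywords:} Admissible meshes, Norming sets, Plurisubharmonic
functions, Poisson processes, Random sampling

\section{Introduction}

\subsection{Background}

Let $V_0\subset V_1\subset\cdots$ be spaces of functions on a compact set $D$,
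with $N_n=\dim V_n$. Finite sets $\calA_n\subset D$ form an \emph{asymptotic
weakly admissible mesh} (WAM) with exponents $(a,b)$ if there are constants
$k_a,k_b$ such that, for all large $n$,
\begin{align*}
 \sup_{D}|v|&\le k_bN_n^b\max_{\calA_n}|v|\quad(v\in V_n),&
 |\calA_n|&\le k_aN_n^a .
\end{align*}
They form an \emph{asymptotic admissible mesh} (AM) if $b=0$. These notions go
back to Calvi and Levenberg \cite{CL}, for the spaces $P_n$ of polynomials of
degree at most $n$. Necessarily $|\calA_n|\ge N_n$.

Xu and Narayan \cite{XN} take for $\calA_n$ a set of $M_n$ i.i.d.\ samples from
a probability measure $\rho_n$. Given a reference measure $\mu$, their main
theorem yields almost surely the exponents
\begin{equation}\label{eq:XN}
 \Big(q^*+\epsilon,\ \frac{q^*}2+\epsilon\Big),\qquad
 \Big(1+\epsilon,\ \frac{q^*+1}2+\epsilon\Big),\qquad (p^*+\epsilon,\ 0).
\end{equation}
The samples come, respectively, from $\mu$, from the induced measure $\mu_{V_n}$
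of \cite{CM}, and, for convex $D$, from a measure weighted by gradients. Here
$q^*\ge1$ is the growth exponent of the Bernstein--Markov factors, see
\eqref{eq:q}, and $p^*$ is the growth exponent of a weighted covering number.
The second strategy uses $25N_n\log N_n$ points. The logarithm comes from matrix
concentration, the standard tool for i.i.d.\ sampling; see the survey
\cite{DKT}. More recently, Dai and Prymak \cite{DP2} obtained i.i.d.\ AM's with
$a=1+\epsilon$ for hyperbolic crosses on the torus.

Fewer points are needed if they may be selected. Fekete points form a WAM with
$N_n$ points and $b=1$, and $2N_n$ well-chosen points give $b=1/2$ \cite{KPUU}.
For polynomials, AM's with $O((n\log n)^d)$ points exist on every compact set
\cite{BBCL}, and AM's with $O(N_n)$ points exist on convex bodies \cite{DP1} and
on uniformly perfect subsets of $\R$ \cite{PV}. There are also randomized
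discretizations of linear size, such as \cite{CDKU}, in which the choice of each
point depends on the previous ones. We ask whether linear size is possible when
the points are i.i.d.\ and none is discarded.

\subsection{Contributions of this paper}

Some structure is needed for a positive answer. If $V_n$ consists of the
functions that are constant on $N_n$ cells, then every cell must be hit, and
this takes order $N_n\log N_n$ samples. We therefore work with polynomial spaces
and impose one geometric condition.

\begin{definition}\label{def:flat}
A compact set $D\subset\C^d$ is \emph{uniformly non-flat} if there is $c_0>0$
such that, for all $x\in D$ and $0<r\le1$, there are $x_1,\dots,x_d\in D$ with
\[
 |x_i-x|\le r,\qquad |\det(x_1-x,\dots,x_d-x)|\ge c_0r^d .
\]
\end{definition}

For $D\subset\R^d$ this says that, for some $c>0$, no piece $D\cap B(x,r)$ lies
in a slab of width $cr$. This is the condition that characterizes the local
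Markov inequality \cite{JW}. It follows from the measure density condition
$\operatorname{vol}(D\cap B(x,r))\ge cr^d$, so it holds for convex bodies and
closures of bounded Lipschitz domains. It also holds for self-similar sets that
lie in no hyperplane, such as the Sierpi\'nski gasket. For $d=1$ it is uniform
perfectness.

We call $\{V_n\}$ a \emph{polynomial hierarchy} if each $V_n$ is spanned by the
monomials with exponents in a downward closed subset of $\mathbb N_0^d$, and
$P_n\subset V_n\subset P_{\ell n}$ for a fixed integer $\ell$. Total, Euclidean
and tensor-product degree are examples.

\begin{theorem}[Main results]\label{thm:main}
Let $D\subset\C^d$ be a compact set on which no nonzero polynomial vanishes
identically. Let $\mu$ be a probability measure with support $D$, let $\{V_n\}$
be a polynomial hierarchy, and let $\epsilon>0$. Let $\calA_n$ consist of $M_n$
i.i.d.\ samples from $\rho_n$.
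\begin{itemize}
\item Suppose that $D$ is uniformly non-flat. There are measures $\rho_n\ll\mu$
such that, for $M_n=\lceil(1+\epsilon)N_n\rceil$, the sets $\calA_n$ almost
surely form an asymptotic WAM with $a=1$ and $b=b(D,\ell,\epsilon)<\infty$; see
Theorem \ref{thm:A}.
\item Suppose that $D$ is uniformly non-flat and $q^*<\infty$. There is an
integer $\kappa$ such that, for $\rho_n=\mu_{V_{\kappa n}}$ and
$M_n=4N_{\kappa n}$, the sets $\calA_n$ almost surely form an asymptotic WAM
with $a=1$ and $b=\epsilon$; see Theorem \ref{thm:B}.
\item With no further assumption, there are measures $\rho_n\ll\mu$ and sizes
$M_n=O(N_n\log N_n)$ for which the sets $\calA_n$ almost surely form an
asymptotic AM. If the sets are independent and $M_n=o(N_n\log N_n)$, this fails
almost surely for every choice of $\rho_n$; see Theorem \ref{thm:C}.
\end{itemize}
\end{theorem}

The first two statements are the main contribution. In the first, the factor
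$1+\epsilon$ cannot be replaced by a number below $1$. The second improves both
exponents in each of the first two pairs of \eqref{eq:XN}, and its exponents do
not depend on $q^*$. The third is a by-product of the method. It replaces $p^*$
by $1$ without convexity, and shows that the remaining endpoint $(a,b)=(1,0)$ is
unattainable by independent sampling.

Unlike \eqref{eq:XN}, Theorem \ref{thm:main} does not cover arbitrary
hierarchical spaces. The measures in the first and third statements come from a
minimax theorem and are not explicit. Non-flatness cannot be omitted from the
first two statements: Example \ref{ex:cantor} gives a family of Cantor sets in
which it is equivalent to the existence of WAM's made of $O(N_n)$ independent
points.

The proof has two steps, both formulated for general function spaces. First we
find a measure whose samples control any \emph{one} prescribed point of $D$ with
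probability bounded below. Then we amplify this probability. A function that is
tiny on a sample can be multiplied by a polynomial of degree $\delta n$ that
vanishes at $O(\log n)$ further points. On a non-flat set this can be done while
losing only a power of $n$ near the peak of the function. So every sample close
to a bad sample is also bad, and an isoperimetric inequality shows that bad
samples have polynomially small probability.

Section \ref{sec:not} fixes notation. Sections \ref{sec:one} and \ref{sec:test}
carry out the two steps. Section \ref{sec:wam} treats WAM's and Section
\ref{sec:am} treats AM's.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}cl@{}}
\toprule
$\|f\|_A$, $\calC(V,A)$ & supremum of $|f|$ on $A$, and comparability constant of $A$ for $V$\\
$UV$ & span of the products $uv$ with $u\in U$, $v\in V$\\
$K_W$, $\mu_W$ & diagonal of the reproducing kernel of $W$, and induced measure\\
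$\eta_\lambda$ & Poisson process with intensity measure $\lambda$\\
$B(x,r)$, $u[x,r]$ & closed ball in $\C^d$, and maximum of $u$ on it\\
\bottomrule
\end{tabular}
\caption{Recurring symbols.}
\end{table}

\section{Notation}\label{sec:not}

\subsection{Function spaces}

Function spaces are complex, finite-dimensional subspaces of $C(D)$. The letters
$c,C$ denote positive constants that do not depend on $n$ and may change from
line to line. For finite $A\subset D$ put
\[
 \calC(V,A)=\sup_{0\ne v\in V}\|v\|_D/\|v\|_A\in[1,\infty],
\]
where $\|v\|_\varnothing=0$. If $w_1,\dots,w_N$ is an $L^2_\mu$-orthonormal
basis of $W$, put $K_W=\sum_i|w_i|^2$. The induced measure and the exponent
$q^*$ are
\begin{equation}\label{eq:q}
 d\mu_W=\frac{K_W}{N}\,d\mu,\qquad
 q^*=\limsup_{n\to\infty}\frac{\log\|K_{V_n}\|_D}{\log N_n}.
\end{equation}

We use a standard consequence of taking powers \cite{BBCL}. Let $Y$ be a set of
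Fekete points of $D$ for $P_{\ell n^2}$. Its Lagrange polynomials are bounded by
$1$ on $D$, so $\|p\|_D^n\le|Y|\,\|p\|_Y^n$ for $p\in P_{\ell n}$. Hence, for
large $n$, there is $Y_n\subset D$ with
\begin{equation}\label{eq:net}
 |Y_n|\le n^{3d},\qquad \calC(P_{\ell n},Y_n)\le2 .
\end{equation}

\begin{remark}\label{rem:ac}
The set $\{A\in D^M:\calC(V,A)<t\}$ is open. Its $\rho^{\otimes M}$-measure is
therefore lower semicontinuous in $\rho$ for the weak topology. Probability
measures $\rho\ll\mu$ are weakly dense, since $\mu$ has support $D$. Thus, in a
bound for $\Pr[\calC(V,\calA)\ge t]$, we may replace the sampling measure by one
that is absolutely continuous, at an arbitrarily small cost in probability.
\end{remark}

\subsection{Poisson samples}

A \emph{configuration} is a finite multiset in $D$. We write $A+B$ for the union
and $A\setminus B$ for the difference, both with multiplicities. For a finite
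measure $\lambda$ on $D$, the Poisson process $\eta_\lambda$ is a random
configuration. We use two standard identities \cite[Chapters 4 and 18]{LP}. The
first is the Mecke formula: for measurable $h\ge0$,
\begin{equation}\label{eq:mecke}
 \E\sum_{y_1,\dots,y_j\in\eta_\lambda}^{\ne}h(y_1,\dots,y_j,\eta_\lambda)
 =\int\E\,h(y_1,\dots,y_j,\eta_\lambda+y_1+\dots+y_j)\,d\lambda^{\otimes j}.
\end{equation}
The sum is over ordered tuples without repetition, copies of a multiple point
being regarded as different. The second is the Fock space identity: for bounded
measurable real $F$,
\begin{equation}\label{eq:fock}
 \operatorname{Var}F(\eta_\lambda)=\sum_{j\ge1}\frac1{j!}\int
 \Delta(\{y_1,\dots,y_j\})^2\,d\lambda^{\otimes j},\qquad
 \Delta(J)=\sum_{I\subset J}(-1)^{|J\setminus I|}\,\E F(\eta_\lambda+I).
\end{equation}

Let $\calA$ consist of $M$ i.i.d.\ samples from $\rho$, and let
$\lambda\le M\rho$. Adding points does not increase $\calC$, and a Poisson
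variable with integer mean $M$ is at most $M$ with probability at least $1/2$.
Hence
\begin{equation}\label{eq:depo}
 \Pr[\calC(V,\calA)>t]\le2\Pr[\calC(V,\eta_{M\rho})>t]
 \le2\Pr[\calC(V,\eta_\lambda)>t].
\end{equation}

\section{Sampling measures that control one point}\label{sec:one}

Fix a space $U$ and $\Lambda\ge1$. A point $x$ is \emph{exposed over} a
configuration $A$ if $|f(x)|>\Lambda\|f\|_A$ for some $f\in U$. For $s>0$, let
$\mathscr E(x,s)$ be the family of configurations $A$ for which some $f\in U$
satisfies
\[
 \|f\|_D\le1,\qquad |f(x)|>e^{-s},\qquad \|f\|_A<e^{-2s}/\Lambda .
\]
If $A\in\mathscr E(x,s)$, then $x$ is exposed over $A$. For each fixed $|A|$,
both conditions are open in $(x,A)$, hence measurable.

\begin{definition}
Let $0<\beta<1$. A finite measure $\lambda$ on $D$ is
\emph{$(\Lambda,\beta)$-controlling} for $U$ if
$\Pr[\eta_\lambda\in\mathscr E(x,s)]\le1-\beta$ for all $x\in D$ and $s>0$.
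\end{definition}

\subsection{Balanced measures}

Let $\pi(U,\Lambda)$ be the supremum of the sizes of finite subsets of $D$ in
which every point is exposed over the remaining points.

\begin{proposition}\label{prop:nash}
For every $M>0$ there is a probability measure $\rho$ on $D$ such that
\[
 \Pr[x\text{ is exposed over }\eta_{M\rho}]\le\pi(U,\Lambda)/M
 \qquad\text{for every }x\in D.
\]
\end{proposition}

We call such a measure \emph{balanced}.

\begin{proof}
For probability measures $\rho,\tau$ on $D$ put
$\Phi(\rho,\tau)=\int\Pr[x\text{ is exposed over }\eta_{M\rho}]\,d\tau(x)$. This
is affine in $\tau$. It is weakly lower semicontinuous in $\rho$, being a
nonnegative combination of the $\tau\otimes\rho^{\otimes j}$-measures of open
sets. By \eqref{eq:mecke}, $M\Phi(\rho,\rho)$ is the expected number of points
of $\eta_{M\rho}$ that are exposed over the rest of $\eta_{M\rho}$. This number
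never exceeds $\pi(U,\Lambda)$. Fan's minimax inequality \cite{Fan} states that,
on a compact convex set, a function that is lower semicontinuous in $\rho$ and
concave in $\tau$ satisfies
$\min_\rho\sup_\tau\Phi(\rho,\tau)\le\sup_\rho\Phi(\rho,\rho)$. Take a
minimizing $\rho$ and let $\tau$ be a point mass.
\end{proof}

The next lemma combines Forster's reweighting \cite{For} with a comparison of
Christoffel functions of two degrees, as in Bos and Vianello \cite{BV}.

\begin{lemma}\label{lem:peak}
Let $U$ be a space of polynomials containing $1$. Let $k\ge0$, $\delta>0$,
$N=\dim(UP_k)$ and $\Lambda^2=(1+1/\delta)N/\dim P_k$. Then
$\pi(U,\Lambda)\le(1+\delta)N$.
\end{lemma}

\begin{proof}
Suppose that each of $x_1,\dots,x_M$ is exposed over the others, with
$M>(1+\delta)N$. This property survives small perturbations of the points in
$\C^d$. So we may assume that any $N$ of them are unisolvent for $W=UP_k$. Let
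$\mathbf w_i\in\C^N$ be the vector of values at $x_i$ of a basis of $W$, and let
$G(t)=\sum_ie^{t_i}\mathbf w_i\mathbf w_i^*$. By the Cauchy--Binet formula,
$\log\det G(t)$ is at least a constant plus the sum of the $N$ largest $t_i$.
It therefore attains its minimum on the hyperplane $\sum_it_i=0$.

At the minimum, the partial derivatives
$e^{t_i}\mathbf w_i^*G^{-1}\mathbf w_i$ are equal, and their sum is $N$. Put
$\omega_i=e^{t_i}$. For all $w\in W$ and all $i$ we get
$\omega_i|w(x_i)|^2\le(N/M)\sum_j\omega_j|w(x_j)|^2$, that is,
\[
 \omega_i|w(x_i)|^2\le\frac N{M-N}\sum_{j\ne i}\omega_j|w(x_j)|^2 .
\]
The diagonal of the reproducing kernel of $P_k\subset W$ for the measure
$\sum_j\omega_j\delta_{x_j}$ has integral $\dim P_k$. So there are $i$ and
$q\in P_k$ with $\sum_j\omega_j|q(x_j)|^2=1$ and
$\omega_i|q(x_i)|^2\ge\dim P_k/M$. Taking $w=fq$ gives, for every $f\in U$,
\[
 |f(x_i)|^2\le\frac N{\dim P_k}\,\frac M{M-N}\max_{j\ne i}|f(x_j)|^2
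 \le\Lambda^2\max_{j\ne i}|f(x_j)|^2 .
\]
Thus $x_i$ is not exposed, a contradiction.
\end{proof}

\subsection{Induced measures}

\begin{proposition}\label{prop:induced}
Suppose that $W$ contains $1$ and $UU$, and let $\Lambda^2=32\|K_W\|_D$. Then
$2K_W\mu$ is $(\Lambda,1/3)$-controlling for $U$.
\end{proposition}

The first step of the proof is volume sampling \cite{DWH}, in the Poisson form
of \cite{DLM}. The second is a Poisson version of the argument by which Li
\cite{Li} solved the fractional form of Talagrand's discrete convexity problem.

\begin{proof}
Fix $x\in D$ and $s>0$, and write $K=K_W\ge1$.

\emph{Step 1.} Let $\mathbf e(y)\in\C^N$ be the vector of values at $y$ of an
orthonormal basis of $W$, divided by $K(y)^{1/2}$. It is a unit vector. Put
$G(A)=\sum_{y\in A}\mathbf e(y)\mathbf e(y)^*$. For every finite measure
$\omega$ on $D$, the Cauchy--Binet formula reads
\[
 \det\int\mathbf e\mathbf e^*\,d\omega
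 =\frac1{N!}\int|\det(\mathbf e(y_1),\dots,\mathbf e(y_N))|^2\,d\omega^{\otimes N}.
\]
The integrand vanishes when two arguments coincide, and
$\int\mathbf e\mathbf e^*K\,d\mu=I$. So \eqref{eq:mecke} gives, for every
configuration $A$,
\begin{equation}\label{eq:det}
 \E\det G(\eta_{K\mu}+A)=\det(I+G(A))\le2^{|A|}.
\end{equation}
The last bound is Hadamard's inequality, applied to the identity plus the Gram
matrix of the vectors $\mathbf e(y)$, $y\in A$.

Let $S$ be a random configuration whose law has density $\det G$ with respect
to the law of $\eta_{K\mu}$. By \eqref{eq:mecke} and \eqref{eq:det},
\begin{equation}\label{eq:spread}
 \E\sum_{y_1,\dots,y_j\in S}^{\ne}h(y_1,\dots,y_j)
 \le\int h\,d(2K\mu)^{\otimes j}\qquad(h\ge0).
\end{equation}
Put $Z_1=\mathbf e(x)^*G(S)^{-1}\mathbf e(x)$ and $Z_2=\sum_{y\in S}1/K(y)$. Then
\[
 \E Z_1\le\E[\det G(\eta_{K\mu}+x)-\det G(\eta_{K\mu})]=1,\qquad \E Z_2\le2 .
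\]
With probability at least $1/2$ we thus have $Z_1\le4$ and $Z_2\le8$. On this
event, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:good}
 |w(x)|^2\le Z_1K(x)\sum_{y\in S}\frac{|w(y)|^2}{K(y)}\le\Lambda^2\|w\|_S^2
 \qquad(w\in W).
\end{equation}

\emph{Step 2.} Let $F$ be the indicator of $\mathscr E(x,s)$, let
$\lambda=2K\mu$, and put $\phi(I)=\E F(\eta_\lambda+I)$ and
$\gamma=\phi(\varnothing)$. Suppose that $S$ satisfies \eqref{eq:good} and that
$I\cup I'=S$. Then $\phi(I)\phi(I')=0$. Otherwise both $I$ and $I'$ would lie in
$\mathscr E(x,s)$, and the product $w\in W$ of the two corresponding functions
would satisfy $|w(x)|>e^{-2s}>\Lambda\|w\|_S$.

With $\Delta$ as in \eqref{eq:fock}, expanding the squares now gives
\[
 \sum_{J\subset S}(-1)^{|J|}\Delta(J)^2
 =\sum_{I,I'\subset S}(-1)^{|I|+|I'|}\phi(I)\phi(I')
 \sum_{I\cup I'\subset J\subset S}(-1)^{|J|}=0,
\]
because the inner sum vanishes unless $I\cup I'=S$. Hence
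$\gamma^2\le\sum_{\varnothing\ne J\subset S}\Delta(J)^2$ with probability at
least $1/2$. Take expectations and use \eqref{eq:spread} and \eqref{eq:fock}.
This gives $\gamma^2/2\le\gamma(1-\gamma)$, so $\gamma\le2/3$.
\end{proof}

\section{Test families}\label{sec:test}

\begin{definition}
Let $V,Q$ be function spaces, $m\ge1$ an integer and $T>0$. A finite family
$\calT$ of probability measures on $D$ is an \emph{$(m,T)$-test family} for
$(V,Q)$ if the following hold.
\begin{enumerate}
\item[(T1)] For every $v\in V$ with $\|v\|_D=1$ there is $\sigma\in\calT$ with
$\int\log|v|\,d\sigma\ge-T$.
\item[(T2)] For every $\sigma\in\calT$ and every $Z\subset D$ with $|Z|\le m$
there is $q\in Q$ with $\|q\|_D\le1$, $q|_Z=0$ and $\int\log|q|\,d\sigma\ge-T$.
\end{enumerate}
\end{definition}

\subsection{From one point to the whole set}

\begin{theorem}\label{thm:engine}
Let $\calT$ be an $(m,T)$-test family for $(V,Q)$, let $\lambda$ be
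$(\Lambda,\beta)$-controlling for $VQ$, and let $0<\theta<1$. If $\calA$
consists of $M$ i.i.d.\ samples from $\rho$ and $M\rho\ge\lambda/\theta$, then
\[
 \Pr\big[\calC(V,\calA)>\Lambda e^{8T/\beta}\big]\le\frac4\beta\,|\calT|\,\theta^{m}.
\]
\end{theorem}

We need a Poisson form of Talagrand's inequality for two product measures of
different densities \cite[Section 2.3]{Tal}. We give a direct proof.

\begin{lemma}\label{lem:iso}
Let $\mathscr F,\mathscr G$ be measurable families of configurations with
$|A\setminus B|\ge m$ for all $A\in\mathscr F$ and $B\in\mathscr G$. Then
$\Pr[\eta_{\theta\lambda}\in\mathscr F]\Pr[\eta_\lambda\in\mathscr G]\le\theta^m$
for every finite measure $\lambda$ and $0<\theta<1$.
\end{lemma}

\begin{proof}
For $0\le t\le1$ put $F_t(A)=\Pr[A+\eta_{t\theta\lambda}\in\mathscr F]$,
$G_t(B)=\Pr[B+\eta_{t\lambda}\in\mathscr G]$ and
\[
 h_t(A,B)=\theta^{|A\setminus B|}F_t(A)G_t(B).
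\]
Let $H\le1$ be the supremum of $h_t(A,B)$ over all $t,A,B$, and suppose that
$H>\theta^m$. Fix $A,B$ and write $h_t=h_t(A,B)$. We have
$\partial_tG_t(B)=\int(G_t(B+y)-G_t(B))\,d\lambda(y)$, and likewise for $F_t$
with $\theta\lambda$ in place of $\lambda$. Hence
$h_t'=\int(X+Y-(1+\theta)h_t)\,d\lambda(y)$, where
\[
 X=\theta^{|A\setminus B|+1}F_t(A+y)G_t(B),\qquad
 Y=\theta^{|A\setminus B|}F_t(A)G_t(B+y).
\]
Here $X\le h_t(A+y,B)\le H$ and $Y\le h_t(A,B+y)\le H$. Also
$XY=\theta h_t\,h_t(A+y,B+y)\le\theta h_tH$. From $(H-X)(H-Y)\ge0$ we get
$X+Y\le H+\theta h_t$, so $h_t'\le\lambda(D)(H-h_t)$. Since $h_0\le\theta^m$,
\[
 H-h_t\ge e^{-\lambda(D)}(H-\theta^m)>0
\]
for all $t,A,B$. This contradicts the definition of $H$. Therefore
$h_1(\varnothing,\varnothing)\le H\le\theta^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:engine}]
Put $s=4T/\beta$ and $\tau=e^{-2s}/\Lambda$. For $\sigma\in\calT$ define the
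open families
\begin{align*}
 \mathscr G_\sigma&=\Big\{B:\ \exists v\in V,\ \|v\|_D\le1,\
   \textstyle\int\log|v|\,d\sigma\ge-T,\ \|v\|_B<\tau\Big\},\\
 \mathscr H_\sigma&=\Big\{A:\ \exists f\in VQ,\ \|f\|_D\le1,\
   \textstyle\int\log|f|\,d\sigma\ge-2T,\ \|f\|_A<\tau\Big\}.
\end{align*}
A function $f$ as in the second line has $\sigma\{|f|\le e^{-s}\}\le\beta/2$, by
Markov's inequality. So each $A\in\mathscr H_\sigma$ lies in $\mathscr E(x,s)$
for a set of $x$ of $\sigma$-measure at least $1-\beta/2$. By Fubini's theorem,
$(1-\beta/2)\Pr[\eta_\lambda\in\mathscr H_\sigma]\le1-\beta$. Thus
$\Pr[\eta_\lambda\notin\mathscr H_\sigma]\ge\beta/2$.

If $B\in\mathscr G_\sigma$ and $|A\setminus B|\le m$, then
$A\in\mathscr H_\sigma$: take $f=vq$, with $q$ given by (T2) for the points of
$A\setminus B$. Lemma \ref{lem:iso} therefore applies to the complement of
$\mathscr H_\sigma$ and to $\mathscr G_\sigma$. It gives
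$\Pr[\eta_{\lambda/\theta}\in\mathscr G_\sigma]\le2\theta^m/\beta$. By (T1),
every $B$ with $\calC(V,B)>1/\tau$ lies in some $\mathscr G_\sigma$. A union
bound and \eqref{eq:depo} finish the proof.
\end{proof}

\subsection{Plurisubharmonic functions on non-flat sets}

In the rest of this section $D$ is uniformly non-flat, and constants may depend
on $D$. Dilations preserve non-flatness and the spaces $P_n$, so we assume
$\operatorname{diam}D\le1/4$.

Let $\mathcal U$ be the convex cone of continuous plurisubharmonic (psh)
functions $\C^d\to\R$. For $u\in\mathcal U$, the maximum $u[x,r]$ is a convex
nondecreasing function of $\log r$. Hence the doubling index
\[
 \nu_u(x,r)=u[x,2r]-u[x,r]
\]
is nonnegative and nondecreasing in $r$. The next lemma is modelled on Logunov's
simplex lemma for solutions of elliptic equations \cite{Log}. Our simplex has
only $d+1$ vertices in a space of real dimension $2d$, and we argue by
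compactness.

\begin{lemma}\label{lem:simplex}
There is an integer $R\ge8$ such that, for all $u\in\mathcal U$, $x\in D$ and
$0<r\le1$, some $x'\in D\cap B(x,r)$ satisfies
$\nu_u(x',r/R)\le(1-1/R)\,\nu_u(x,Rr)$.
\end{lemma}

\begin{proof}
Suppose that this fails for every $R$. After translating and dilating, we get
$u_R\in\mathcal U$ and points $x_0^R=0,x_1^R,\dots,x_d^R\in B(0,1)$ with
$|\det(x_1^R,\dots,x_d^R)|\ge c_0$ and
\[
 \nu_{u_R}(x_i^R,1/R)>(1-1/R)\,\nu_{u_R}(0,R)\qquad(0\le i\le d).
\]
The case $i=0$ shows that $\nu_{u_R}(0,R)>0$. Normalize so that
$\nu_{u_R}(0,R)=1$ and $u_R[0,1]=0$. For each fixed integer $j\ge0$ and large
$R$, monotonicity of the doubling index gives
\[
 u_R[x_i^R,2^j]\le u_R[0,2^{j+1}]\le j+1,\qquad
 u_R[x_i^R,2^{-j}]\le1-j(1-1/R).
\]
The functions $u_R$ are thus locally uniformly bounded above, and they do not
tend to $-\infty$ locally uniformly. Along a subsequence they converge in
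$L^1_{\rm loc}$ to a psh function $u\not\equiv-\infty$
\cite[Theorem 4.1.9]{Hor}, and $x_i^R\to x_i$. The points $x_1,\dots,x_d$ form a
basis of $\C^d$, and
\[
 u(z)\le2+\log_2|z-x_i|\qquad(z\in\C^d,\ 0\le i\le d).
\]
For fixed $z$ and $i$, the function
$\zeta\mapsto u(x_i+\zeta(z-x_i))-\log_2|\zeta|$ is bounded above on
$\C\setminus\{0\}$, and is subharmonic or identically $-\infty$. So it is
constant:
\[
 u(x_i+\zeta(z-x_i))=u(z)+\log_2|\zeta|\qquad(\zeta\ne0).
\]
Apply this at $x_i$ with $\zeta$, and then at $x_0=0$ with $1/\zeta$. We get
$u(z+(1/\zeta-1)x_i)=u(z)$. These translations generate $\C^d$, so $u$ is
constant. This is impossible, since $u(0)=-\infty$.
\end{proof}

Iterating the lemma gives a scale-invariant lower bound on the capacity of $D$.
For $d=1$ such a bound is due to Pommerenke \cite{Pom}.

\begin{proposition}\label{prop:cap}
Let $x\in D$ and $0<r\le1$. Then
\begin{equation}\label{eq:cap}
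 \max_{D\cap B(x,r)}u\ge u[x,r]-C\nu_u(x,r)\qquad(u\in\mathcal U).
\end{equation}
Moreover, there is a probability measure $\sigma$ on $D$ such that every
polynomial $f$ with $\|f\|_{B(x,3r)}\le1$ satisfies
\begin{equation}\label{eq:sigma}
 \int\log|f|\,d\sigma\ge C\log\|f\|_{B(x,r)} .
\end{equation}
The constants do not depend on $x$ or $r$.
\end{proposition}

\begin{proof}
Put $r_j=rR^{-2j}$ and $y_0=x$. Lemma \ref{lem:simplex} gives points
$y_{j+1}\in D\cap B(y_j,r_j/R)$ such that $\nu_j=\nu_u(y_j,r_j)$ satisfies
$\nu_{j+1}\le(1-1/R)\nu_j$. We have
$B(y_j,r_j/4)\subset B(y_{j+1},r_j/2)$ and
$B(y_{j+1},r_j)\subset B(y_j,2r_j)$. Hence
\[
 u[y_{j+1},r_j/2]\ge u[y_j,r_j]-2\nu_j,\qquad \nu_u(y_{j+1},r_j/2)\le3\nu_j .
\]
Halving the radius $\lceil2\log_2R\rceil$ more times gives
$u[y_{j+1},r_{j+1}]\ge u[y_j,r_j]-C\nu_j$. The points $y_j$ converge to some
$y\in D\cap B(x,r)$, and $u[y_j,r_j]\to u(y)$. Summing over $j$ proves
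\eqref{eq:cap}.

Let $E=D\cap B(x,r)$, and let $\bar u$ be the mean of $u$ over $B(x,r)$.
Consider those $u\in\mathcal U$ that are nonpositive on $B(x,3r)$. For them
$\nu_u(x,r)\le-u[x,r]$, so \eqref{eq:cap} gives
$\max_Eu\ge C'u[x,r]\ge C'\bar u$, with $C'=C+1$. The functions
$(u-C'\bar u)|_E$ thus form a convex cone of continuous functions with no
strictly negative member. By the Hahn--Banach theorem, some probability measure
$\sigma$ on $E$ satisfies $\int u\,d\sigma\ge C'\bar u$ for all such $u$.

For $z\in B(x,r)$ we have $B(x,r)\subset B(z,2r)\subset B(x,3r)$, so the
sub-mean value inequality gives $u(z)\le4^{-d}\bar u$. Therefore
$\int u\,d\sigma\ge4^dC'u[x,r]$. Apply this to $u=\max(\log|f|,-L)$ and let
$L\to\infty$.
\end{proof}

The Siciak extremal function of $D$ is
\[
 g(z)=\sup\{j^{-1}\log^+|p(z)|:\ j\ge1,\ p\in P_j,\ \|p\|_D\le1\}.
\]
Each function $u=j^{-1}\log^+|p|$ in this supremum vanishes on $D$, and
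$u[x,r]$ has slope at most $1$ as a function of $\log r$. So \eqref{eq:cap}
gives $u[x,1]\le C$ and $u[x,r]\le\vartheta u[x,2r]$ for $x\in D$ and $r\le1$,
with $\vartheta=C/(C+1)<1$. Taking suprema, we find $\alpha\in(0,1]$ such that
\begin{equation}\label{eq:g}
 g(z)\le C+\log(1+|z|),\qquad g[x,r]\le\vartheta\,g[x,2r],\qquad
 g[x,r]\le Cr^\alpha\qquad(x\in D,\ r\le1).
\end{equation}
By definition $|p|\le\|p\|_De^{jg}$ for $p\in P_j$. If $\|p\|_D\le1$ and
$|w|\le1$, it follows that $\|p(\cdot+w)\|_D\le e^{Cj|w|^\alpha}$. Applying the
definition of $g$ to this translate (an argument due to B\l ocki) yields
\begin{equation}\label{eq:holder}
 |g(z+w)-g(z)|\le C|w|^\alpha\qquad(z\in\C^d,\ |w|\le1).
\end{equation}
In particular $g$ is continuous, and hence psh.

\begin{remark}
By \eqref{eq:g} and Cauchy's estimate, each $p\in P_n$ satisfies
$|p|\ge\|p\|_D/2$ on a ball of radius $cn^{-1/\alpha}$ centred in $D$. So
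$q^*<\infty$ whenever $\mu(B(x,r))\ge cr^C$ for $x\in D$ and $r\le1$. An example
is normalized Lebesgue measure under the measure density condition.
\end{remark}

\begin{lemma}\label{lem:ext}
Put $d_0=3d+2$. Let $L$ be a point or a complex line that contains a point $z_0$
within distance $2$ of $D$. Let $j\ge2$, and let $f$ be a polynomial on $L$ with
$|f|\le e^{jg}$ on $L$. Then $f$ extends to some $F\in P_{j+d_0}$ with
$\|F\|_D\le j^C$, where $C$ depends only on $D$.
\end{lemma}

\begin{proof}
We use H\"ormander's extension theorem \cite[Theorem 15.1.3]{Hor}. Let
$\varphi$ be psh on $\C^d$, with $|\varphi(\zeta)-\varphi(\zeta')|<C_0$ whenever
$|\zeta-\zeta'|<1$. Let $f$ be holomorphic on a linear subspace $L$ of
codimension $k$, with $\int_L|f|^2e^{-\varphi}<\infty$. Then $f$ has an entire
extension $F$ with
\[
 \int_{\C^d}|F|^2e^{-\varphi}(1+|\zeta|^2)^{-3k}\le C(C_0,d)\int_L|f|^2e^{-\varphi}.
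\]
For $L=\{0\}$ the last integral is the value at $0$.

Apply this in the variable $\zeta=j^{1/\alpha}(z-z_0)$, with
$\varphi=2jg(z)+2\log(1+|\zeta|^2)$. By \eqref{eq:holder}, $C_0$ can be chosen
independently of $j$. The integral over $L$ is at most $\pi$. The sub-mean value
inequality on unit balls gives $|F|\le Ce^{jg(z)}(1+|\zeta|)^{d_0}$. By
\eqref{eq:g} and Liouville's theorem, $F\in P_{j+d_0}$. On $D$ we have $g=0$ and
$|\zeta|\le3j^{1/\alpha}$, which gives the bound.
\end{proof}

\subsection{Existence of test families}

\begin{theorem}\label{thm:test}
Let $D$ be uniformly non-flat, and fix $0<\delta\le1$, $B\ge1$ and an integer
$\ell\ge1$. Put $k=\lceil\delta n\rceil$ and $m=\lceil B\log n\rceil$. For all
large $n$ there is an $(m,T)$-test family $\calT$ for $(P_{\ell n},P_k)$ with
$|\calT|\le n^{3d}$ and $T\le C(D,\delta,B,\ell)\log n$.
\end{theorem}

\begin{proof}
Put $j=k-2d_0$ and $T_0=C_1m$, where the large constant $C_1=C_1(D)$ is chosen
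below. Let $n$ be so large that $j\ge\max(T_0,d_0)$. Fix $x\in Y_n$, with $Y_n$
as in \eqref{eq:net}.

\emph{The measures.} Since $\operatorname{diam}D\le1/4$, a linear polynomial
shows that $g[x,1]\ge\log4>1$. Also $g(x)=0$. So we can choose $r\in(0,1)$ with
\[
 j\,g[x,r]=T_0 .
\]
Let $\sigma_x$ be the measure of Proposition \ref{prop:cap} for the radius
$r/3$, and let $\calT=\{\sigma_x:x\in Y_n\}$. If $f\in P_{\ell n}$ and
$\|f\|_D\le1$, then $|f|\le e^{\ell nT_0/j}$ on $B(x,r)$. By \eqref{eq:sigma},
\begin{equation}\label{eq:local}
 \int\log|f|\,d\sigma_x\ge C\log\|f\|_{B(x,r/3)}-C\ell nT_0/j .
\end{equation}
The last term is $O(\log n)$. If $\|f\|_D=1$, then $|f(x)|\ge1/2$ for some
$x\in Y_n$. This proves (T1) with $T=O(\log n)$.

\emph{Polynomials that imitate simple poles.} By the maximum principle there is
a unit vector $\xi$ with $g(x+r\xi)=g[x,r]$. Let $L=\{x+rw\xi:w\in\C\}$. The
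maximum principle on $L$ gives $w_0,\dots,w_m\in\C$ with
\[
 |w_i|=1+i/m,\qquad j\,g(x+rw_i\xi)\ge T_0 .
\]
Apply Lemma \ref{lem:ext} at the point $x+rw_i\xi$ and normalize. We obtain
$F_i\in P_{j+d_0}$ with
\[
 F_i(x+rw_i\xi)=1,\qquad \|F_i\|_D\le n^Ce^{-T_0}\le1,
\]
provided that $C_1$ is large. Then
\[
 f_i(w)=\frac{1-F_i(x+rw\xi)}{w-w_i}
\]
is a polynomial on $L$. Its numerator is at most $2e^{(j+d_0)g}$ in modulus.
Hence $|f_i|\le Cn^{1/\alpha}e^{(j+d_0)g}$ where $|w-w_i|\ge n^{-1/\alpha}$. The
same bound holds on the remaining disc, by the maximum principle and
\eqref{eq:holder}. Lemma \ref{lem:ext} now extends $f_i$ to some $q_i\in P_k$
with $\|q_i\|_D\le n^C$.

By \eqref{eq:g} there is $c_1=c_1(D)\in(0,1/3]$ with $g[x,c_1r]\le g[x,r]/4$.
Since $j+d_0\le2j$, we have $|F_i|\le n^Ce^{-T_0/2}$ on $B(x,c_1r)$. Therefore
\begin{equation}\label{eq:pole}
 \Big|q_i(x+rw\xi)-\frac1{w-w_i}\Big|\le2n^Ce^{-T_0/2}\qquad(|w|\le c_1).
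\end{equation}
The constants $C$ in this step do not depend on $C_1$.

\emph{Proof of (T2).} Let $|Z|\le m$. Choose $a_0,\dots,a_m\in\C$ with
$\max_i|a_i|=1$ such that $q=\sum_ia_iq_i$ vanishes on $Z$. Write
\[
 \sum_{i=0}^m\frac{a_i}{w-w_i}=\frac{p(w)}{\prod_i(w-w_i)},\qquad\deg p\le m .
\]
For an index $i$ with $|a_i|=1$, the spacing of the moduli $|w_l|$ gives
\[
 |p(w_i)|=\prod_{l\ne i}|w_i-w_l|\ge\frac{i!\,(m-i)!}{m^m}\ge(2e)^{-m}.
\]
Since $|w_i|\le2$, it follows that $\max_{|w|\le c_1}|p|\ge(c_1/(4e))^m$. The
denominator is at most $3^{m+1}$ in modulus on that disc. Together with
\eqref{eq:pole} this gives
\[
 \|q\|_{B(x,r/3)}\ge\frac13\Big(\frac{c_1}{12e}\Big)^m-2(m+1)n^Ce^{-C_1m/2}
 \ge\frac16\Big(\frac{c_1}{12e}\Big)^m,
\]
if $C_1$ is large enough; here we used $n\le e^m$. Finally
$\|q\|_D\le(m+1)n^C$. Applying \eqref{eq:local} to $q/((m+1)n^C)$ proves (T2)
with $T=O(\log n)$.
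\end{proof}

\section{Randomized weakly admissible meshes}\label{sec:wam}

From now on $D$, $\mu$ and $\{V_n\}$ are as in Theorem \ref{thm:main}. In
particular $N_n$ is comparable to $n^d$. The failure probabilities below are
summable, so the Borel--Cantelli lemma turns the bounds into the almost sure
statements of Theorem \ref{thm:main}.

\subsection{Sampling from a balanced measure}

\begin{theorem}\label{thm:A}
Let $D$ be uniformly non-flat and $\epsilon>0$. There is
$b=b(D,\ell,\epsilon)$ with the following property. For all large $n$ there is a
probability measure $\rho_n\ll\mu$ such that $\lceil(1+\epsilon)N_n\rceil$
i.i.d.\ samples from $\rho_n$ satisfy $\calC(V_n,\calA_n)\le N_n^b$ with
probability at least $1-n^{-2}$.
\end{theorem}

\begin{proof}
Let $0<\delta<1$, $k=\lceil\delta n\rceil$, $U=V_nP_k$ and $N=\dim(UP_k)$. The
exponents of $UP_k$ lie in the sum of the exponent set of $V_n$ and
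$\{0,\dots,2k\}^d$. Form this sum one coordinate direction at a time. The set
stays downward closed, so each step adds $2k$ points to each lattice line in
that direction that meets it. Hence, for large $n$,
\[
 N\le N_n+2dk(\ell n+2k+1)^{d-1}\le(1+C\delta)N_n,\qquad C=C(d,\ell).
\]
Fix $\delta$ so small that $(1+\delta)^3(1+C\delta)\le1+\epsilon$.

Let $\Lambda$ be as in Lemma \ref{lem:peak}. It is bounded independently of $n$.
Let $\rho$ be given by Proposition \ref{prop:nash} with $M=(1+\delta)^2N$. Then
$\lambda=(1+\delta)^2N\rho$ is $(\Lambda,\beta)$-controlling for $U$, with
$\beta=\delta/(1+\delta)$. Put $\theta=1/(1+\delta)$, so that
$\lambda/\theta\le(1+\epsilon)N_n\rho$.

Choose $B\ge1$ so that $m=\lceil B\log n\rceil$ satisfies
$\theta^m\le n^{-3d-3}$. The family of Theorem \ref{thm:test} is also a test
family for $(V_n,P_k)$. Theorem \ref{thm:engine} gives
\[
 \Pr\big[\calC(V_n,\calA_n)>\Lambda e^{8T/\beta}\big]\le4\beta^{-1}n^{-3},
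 \qquad T\le C\log n .
\]
Choose $b$ with $\Lambda e^{8T/\beta}<N_n^b$ for large $n$, and use Remark
\ref{rem:ac} to replace $\rho$ by a measure $\rho_n\ll\mu$.
\end{proof}

\subsection{Sampling from an induced measure}

\begin{theorem}\label{thm:B}
Let $D$ be uniformly non-flat and $q^*<\infty$. There is a constant $b_0$ with
the following property. If $\kappa$ is a positive multiple of $4\ell$ and $n$ is
large, then $4N_{\kappa n}$ i.i.d.\ samples from $\mu_{V_{\kappa n}}$ satisfy
$\calC(V_n,\calA_n)\le N_n^{b_0/\kappa}$ with probability at least $1-n^{-2}$.
\end{theorem}

\begin{proof}
Write $\kappa=4\ell j$ and $n'=\ell jn$. The space $W=V_{4n'}=V_{\kappa n}$
contains $P_{2n'}P_{2n'}$. By Proposition \ref{prop:induced},
$\lambda=2N_{\kappa n}\mu_W$ is $(\Lambda,1/3)$-controlling for $P_{2n'}$. Since
$q^*<\infty$, we have $\Lambda\le(n')^C$.

Apply Theorem \ref{thm:test} to the pair $(P_{n'},P_{n'})$, with $B$ so large
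that $2^{-m}\le(n')^{-3d-3}$. Then apply Theorem \ref{thm:engine} with
$\theta=1/2$. With probability at least $1-12(n')^{-3}$ we get
$\calC(P_{n'},\calA_n)\le(n')^{C}$, where $C$ does not depend on $j$. If
$v\in V_n$, then $v^j\in P_{n'}$. So
$\calC(V_n,\calA_n)\le(n')^{C/j}\le N_n^{2C/j}$ for $n\ge\ell j$.
\end{proof}

For fixed $\kappa$ we have $N_{\kappa n}=O(N_n)$. Any admissible
$\kappa\ge b_0/\epsilon$ thus gives the exponents $(1,\epsilon)$.

\subsection{The role of non-flatness}

\begin{example}[Cantor sets]\label{ex:cantor}
The following sets are of the type studied by Goncharov \cite{Gon}. Given
$\gamma_j\in(0,1/4]$, put
\[
 F_0(x)=x,\qquad F_{j+1}=1+\frac{2(F_j^2-1)}{\gamma_j},\qquad
 D=\{x\in\R:\ |F_j(x)|\le1\text{ for all }j\}.
\]
Let $V_n=P_n$, and let the sets $\calA_n$ be independent. We claim that the
following are equivalent:
\begin{enumerate}
\item[(a)] $\inf_j\gamma_j>0$;
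\item[(b)] $D$ is uniformly non-flat;
\item[(c)] for some $\rho_n$ and $M_n=O(n)$, the sets $\calA_n$ almost surely
form an asymptotic WAM.
\end{enumerate}

On $D$ we have $1-\gamma_j\le F_j^2\le1$. Following the inverse branches shows
that every sequence of signs occurs as $(\operatorname{sign}F_j(x))_j$ for some
$x\in D$. Suppose that the sign sequences of $x,y\in D$ first differ at the
index $i$. The recursion gives $|F_l(x)-F_l(y)|\le2\cdot8^{l-i}$ for $l\le i$,
and hence
\begin{equation}\label{eq:dist}
 |F_i'(x)|\,|x-y|=|F_i(x)-F_i(y)|\prod_{l<i}\frac{2|F_l(x)|}{|F_l(x)+F_l(y)|}
 \in[c,C],
\end{equation}
with absolute constants. Also $8\le|F_{i+1}'(x)/F_i'(x)|\le4/\gamma_i$. So (a)
implies (b). By Theorem \ref{thm:A}, (b) implies (c).

Now let $\inf_j\gamma_j=0$ and $M_n\le k_an$ for large $n$. The signs of
$F_0,\dots,F_{j-1}$ divide $D$ into $2^j$ pieces. Each piece contains a point
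$x$ with $F_j(x)=1$. The polynomial
\[
 p(y)=\frac{F_j(y)^2-1}{2F_j'(x)(y-x)}
\]
has degree less than $2^{j+1}$, and $p(x)=1$. By \eqref{eq:dist},
$|p|\le C\gamma_j$ on the other pieces.

Let $j$ be large, $t=\lfloor j/(16k_a)\rfloor$ and $t2^{j+1}\le n\le t2^{j+2}$.
Some piece has $\rho_n$-measure at most $2^{-j}$, and $\calA_n$ misses it with
probability at least $e^{-j/2}$. In that case $p^t$ shows that
$\calC(P_n,\calA_n)\ge(C\gamma_j)^{-t}$. The probability that this happens for
none of these $n$ is at most $\exp(-2^je^{-j/2})$, which is summable in $j$.
Since $t$ is comparable to $\log n$ and $\liminf_j\gamma_j=0$, almost surely the
constants $\calC(P_n,\calA_n)$ admit no polynomial bound for large $n$. So (c)
fails.
\end{example}

\section{Randomized admissible meshes}\label{sec:am}

For bounded constants, independent repetition replaces Theorem
\ref{thm:engine}, and non-flatness is not needed.

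\begin{theorem}\label{thm:C}
There is $C=C(d,\ell)$ such that, for all large $n$ and some probability measure
$\rho_n\ll\mu$, a set of $\lceil CN_n\log N_n\rceil$ i.i.d.\ samples from
$\rho_n$ satisfies $\calC(V_n,\calA_n)\le2^{d/2+2}$ with probability at least
$1-n^{-2}$.

Conversely, let the measures $\rho_n$ be arbitrary, let the sets $\calA_n$ be
independent, and let $M_n=o(N_n\log N_n)$. Then
$\limsup_n\calC(V_n,\calA_n)=\infty$ almost surely.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:peak} with $U=P_{\ell n}$, $k=\ell n$ and $\delta=1$. Then
$N=\dim P_{2\ell n}$ and $\Lambda^2\le2^{d+1}$. By Proposition \ref{prop:nash}
there is $\rho$ such that each $x\in D$ is exposed over $\eta_{4N\rho}$ with
probability at most $1/2$. The process $\eta_{4LN\rho}$ is a union of $L$
independent copies of $\eta_{4N\rho}$. So each $x$ is exposed over it with
probability at most $2^{-L}$. If no point of $Y_n$ is exposed, the comparability
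constant is at most $2\Lambda<2^{d/2+2}$. Take $L=\lceil(3d+3)\log_2n\rceil$,
and use \eqref{eq:depo} and Remark \ref{rem:ac}.

For the converse, let $t\ge1$ be an integer and $k=\lfloor n/t\rfloor$. There is
$p\in P_k$ with $\|p\|_D=1$ and $\int|p|^2\,d\rho_n\le1/\dim P_k$. This is clear
if the $L^2_{\rho_n}$ seminorm is degenerate on $P_k$. Otherwise it holds
because the diagonal of the reproducing kernel has mean $\dim P_k$. Thus
$\rho_n\{|p|>1/2\}\le4/\dim P_k$. Since $p^t\in V_n$, we get, whenever
$\dim P_k\ge8$,
\begin{equation}\label{eq:lower}
 \Pr[\calC(V_n,\calA_n)\ge2^t]\ge\Big(1-\frac4{\dim P_k}\Big)^{M_n}
 \ge\exp\big(-Ct^dM_n/N_n\big).
\end{equation}
For fixed $t$, the right-hand side is at least $1/n$ for large $n$. The second
Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{remark}
Let $d=1$, let $M_n\le k_aN_n$, and let the sets $\calA_n$ be independent.
Taking $t=\lfloor c(\log n)/k_a\rfloor$ in \eqref{eq:lower} shows that any WAM
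exponent satisfies $b\ge c'/k_a$. In one variable, the relation $b=O(1/k_a)$
given by Theorem \ref{thm:B} therefore has the best possible order on every
uniformly perfect compact set.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{BBCL} T. Bloom, L. Bos, J.-P. Calvi, N. Levenberg, Polynomial
interpolation and approximation in $\C^d$, \emph{Ann. Polon. Math.} 106 (2012).
\bibitem{BV} L. Bos, M. Vianello, Tchakaloff polynomial meshes, \emph{Ann.
Polon. Math.} 122 (2019).
\bibitem{CL} J.-P. Calvi, N. Levenberg, Uniform approximation by discrete least
squares polynomials, \emph{J. Approx. Theory} 152 (2008).
\bibitem{CDKU} A. Chkifa, M. Dolbeault, D. Krieg, M. Ullrich, Constructive
discretization and approximation in reproducing kernel Hilbert spaces,
arXiv:2602.18719.
\bibitem{CM} A. Cohen, G. Migliorati, Optimal weighted least-squares methods,
\emph{SMAI J. Comput. Math.} 3 (2017).
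\bibitem{DKT} F. Dai, E. Kosov, V. Temlyakov, A survey of sampling
discretization of integral and uniform norms, arXiv:2603.02459.
\bibitem{DP1} F. Dai, A. Prymak, Optimal polynomial meshes exist on any
multivariate convex domain, \emph{Found. Comput. Math.} 24 (2024).
\bibitem{DP2} F. Dai, A. Prymak, Sampling discretization of the uniform norm for
hyperbolic-cross trigonometric polynomials, arXiv:2610.07679.
\bibitem{DLM} M. Derezi\'nski, F. Liang, M. Mahoney, Exact expressions for
double descent and implicit regularization via surrogate random design,
\emph{NeurIPS} (2020).
\bibitem{DWH} M. Derezi\'nski, M. Warmuth, D. Hsu, Unbiased estimators for
random design regression, \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{Fan} K. Fan, A minimax inequality and applications, in
\emph{Inequalities III}, Academic Press, 1972.
\bibitem{For} J. Forster, A linear lower bound on the unbounded error
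probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002).
\bibitem{Gon} A. Goncharov, Weakly equilibrium Cantor-type sets, \emph{Potential
Anal.} 40 (2014).
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators I, II}, Springer, 1983.
\bibitem{JW} A. Jonsson, H. Wallin, \emph{Function Spaces on Subsets of $\R^n$},
Harwood, 1984.
\bibitem{KPUU} D. Krieg, K. Pozharska, M. Ullrich, T. Ullrich, Sampling
projections in the uniform norm, arXiv:2401.02220.
\bibitem{LP} G. Last, M. Penrose, \emph{Lectures on the Poisson Process},
Cambridge University Press, 2017.
\bibitem{Li} C. Li, On $p$-spread measures, arXiv:2609.08967.
\bibitem{Log} A. Logunov, Nodal sets of Laplace eigenfunctions: polynomial upper
estimates of the Hausdorff measure, \emph{Ann. of Math.} 187 (2018).
\bibitem{PV} D. Pinasco, M. V. Venuti, Optimal polynomial meshes beyond
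geometric boundary regularity via Green sublevels, arXiv:2608.27618.
\bibitem{Pom} Ch. Pommerenke, Uniformly perfect sets and the Poincar\'e metric,
\emph{Arch. Math.} 32 (1979).
\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric
inequalities in product spaces, \emph{Publ. Math. IH\'ES} 81 (1995).
\bibitem{XN} Y. Xu, A. Narayan, Randomized weakly admissible meshes,
\emph{J. Approx. Theory} 285 (2023).
\end{thebibliography}

\end{document}
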